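# A short proof of the asymptotic equivalence of binary discrimination methods for high dimension low sample size data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bolivar-Cime and Marron showed that, for Gaussian data of growing dimension and fixed sample size, the normal vectors of the Support Vector Machine, Distance Weighted Discrimination, Mean Difference and Maximal Data Piling methods make the same limiting angle with the difference of the population means. We give a short, self-contained proof. It rests on a deterministic inequality: none of the four directions is farther from Mean Difference than Maximal Data Piling is. The only probabilistic step is a second moment bound. The argument also applies to Regularized Logistic Regression.

*AMS subject classifications:* primary 62H30; secondary 62E20.

*Keywords:* Asymptotic analysis; Binary discrimination; Data piling; High dimensional data.

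## 1. Introduction

This note concerns four linear classifiers in the High-Dimension, Low Sample Size (HDLSS) setting: Support Vector Machine (SVM), Distance Weighted Discrimination (DWD), Mean Difference (MD) and Maximal Data Piling (MDP). Hall et al. [10] studied the error probabilities of the first three through the limiting simplex geometry of the data. Bolivar-Cime and Marron [5, Theorem 3.1] found the limiting angle between each of the four normal vectors and the difference of the population means. Extensions beyond Gaussian data appear in [4,3]. Related asymptotics are given by Nakayama et al. [14] and Nakayama [13] for SVM, and by Egashira et al. [8] for DWD.

The arguments in [5,13,14] pass to a dual optimization problem and determine the asymptotic behavior of its solution. Here we prove the theorem of [5] without solving the SVM or DWD problem, even in the limit. We only compare the optimal hyperplane with one competitor, whose normal vector is that of MDP. The closest antecedent we know is due to Carmichael and Marron [6], who deduce from the Karush–Kuhn–Tucker conditions that SVM has the MD direction exactly when MDP does. Our comparison makes one of these implications quantitative and extends it to DWD.

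The tools are familiar. Averaging within classes by Jensen's inequality is a standard device, used for instance in work on neural collapse (see [9]). Convergence of the Gram matrix is the usual form of the HDLSS geometric representation [10,2].

Section 2 defines the methods and Section 3 states the results. Section 4 compares the argument with earlier ones. The proofs are in Section 5 and use no result from the papers cited.

## 2. The discrimination methods

Let $x_1,\dots,x_m\in\mathbb R^d$ form the class $C_+$, with labels $w_i=1$, and let $x_{m+1},\dots,x_N$ form the class $C_-$, with labels $w_i=-1$. Here $N=m+n$ and $m,n\ge1$. Write $\bar x_+,\bar x_-$ for the class means and $u=\bar x_+-\bar x_-$. For nonzero vectors, $\operatorname{Angle}(y,y')$ lies in $[0,\pi]$, and $\cos(y,y')$ denotes its cosine.

The *residuals* of a pair $(v,b)\in\mathbb R^d\times\mathbb R$ are $r_i=w_i(v^\top x_i+b)$. Their averages $\bar r_+$ and $\bar r_-$ over the two classes satisfy

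$$\bar r_++\bar r_-=v^\top u. \tag{1}$$

### 2.1. Support Vector Machine and Distance Weighted Discrimination

The SVM hyperplane [7] maximizes the smallest distance to the data, and the DWD hyperplane [12] minimizes the sum of the reciprocal distances. After scaling the normal vector to unit length, each solves

$$\text{minimize } F(r)\quad\text{subject to } \|v\|=1,\quad r_1,\dots,r_N>0, \tag{2}$$

where $F(r)=\max_i 1/r_i$ for SVM and $F(r)=\sum_i 1/r_i$ for DWD.

### 2.2. Mean Difference and Maximal Data Piling

The MD normal vector is $u$. Let $P$ be the orthogonal projection onto

$$L=\operatorname{span}\{x_i-x_j: w_i=w_j\},$$

which is also the span of the data centered at their class means. When $u\notin L$, the MDP normal vector [1] is

$$p=\frac{u-Pu}{\|u-Pu\|},\qquad\text{so that}\qquad \operatorname{Angle}(p,u)=\arcsin\frac{\|Pu\|}{\|u\|}. \tag{3}$$

All four methods are defined when $u\notin L$. Indeed, $p^\top x_i$ is constant on each class and $p^\top u>0$, so (2) is feasible, and its minimum is attained because its sublevel sets are compact. The condition $u\notin L$ holds if the $x_i$ are linearly independent, hence almost surely for nondegenerate Gaussian data with $d\ge N$.

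## 3. Results for the normal vectors

The following is the main theorem of [5]. As there, $v_d\neq0$ is implicit in speaking of an angle with $v_d$.

**Theorem 3.1** (Bolivar-Cime and Marron). *Fix $m$ and $n$, and put $\gamma=1/m+1/n$. Let the $x_i$ be independent, with law $N_d(v_d,\Sigma_d)$ in $C_+$ and $N_d(0,\Sigma_d)$ in $C_-$, where $\Sigma_d=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ for a bounded positive sequence $\{\sigma_k\}$. Suppose that, as $d\to\infty$,*

$$\frac1d\sum_{k=1}^d\sigma_k^2\to\sigma^2\ \text{ with }\sigma>0,\qquad \frac{\|v_d\|}{d^{1/2}}\to c\in[0,\infty].$$

*Then the normal vector $v$ of each of the methods MD, SVM, DWD and MDP satisfies*

$$\operatorname{Angle}(v,v_d)\longrightarrow
\begin{cases}
0,& c=\infty,\\[2pt]
\pi/2,& c=0,\\[2pt]
\arccos\dfrac{c}{(\gamma\sigma^2+c^2)^{1/2}},&0<c<\infty,
\end{cases}$$

*in probability, or equivalently in distribution.*

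The next lemma reduces the theorem to the two methods that have closed forms. It involves no randomness and no limit.

**Lemma 3.1.** *For any data set with $u\notin L$, the normal vector $v$ of each of the four methods satisfies*

$$\operatorname{Angle}(v,u)\le\operatorname{Angle}(p,u). \tag{4}$$

Section 5 of [5] asks whether the theorem holds for Regularized Logistic Regression (RLR) [11]. We take this method in its usual form, with the bias unpenalized: for a given $\kappa>0$, it minimizes

$$\sum_{i=1}^N\log(1+e^{-r_i})+\kappa\|v\|^2 \tag{5}$$

over all $(v,b)$. The same comparison answers the question.

**Proposition 3.1.** *Lemma 3.1 and Theorem 3.1 hold for the RLR normal vector. The parameter $\kappa>0$ may depend on $d$ and on the data.*

## 4. Discussion

The proof in [5] starts from the dual forms of SVM and DWD, quoted from earlier work. For finite $c$ it identifies a limiting polyhedron, solves both dual problems on it, and carries the optimal weights back to the data. It then expands the norms and inner products coordinate by coordinate, with separate arguments for $c=\infty$ and for MDP. The SVM analysis in [14] also goes through the dual weights, and assumes that $\|v_d\|^2/d$ is bounded. In [13] the passage from the limiting dual solution to the actual one is justified by a sandwich bound and strong concavity.

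Lemma 3.1 removes the need for duality, for a limiting optimization problem and for convergence of optimizers. Two angles remain: the one between $u$ and $v_d$, and the one between $u$ and $L$. Both are read off from a single explicit vector in $\mathbb R^{N+1}$. The error in doing so does not depend on $\|v_d\|$, so the three cases of the theorem are proved together.

This comparison refers to the arguments in [5,13,14]. The papers [3,4,8] are cited for their results only, and their proofs were not consulted.

## 5. Proofs of the results

**Proof of Lemma 3.1.** The claim is trivial for MD and MDP. For the other two methods we use the following observation. Given $(v,b)$ and a vector $q\perp L$, put

$$\delta=\tfrac12(q-v)^\top u,\qquad b'=\bar r_++\delta-q^\top\bar x_+,$$

where $\bar r_\pm$ are the average residuals of $(v,b)$. Since $q^\top x_i$ is constant on each class, (1) shows that the residuals of $(q,b')$ are

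$$\bar r_++\delta\ \text{ on } C_+,\qquad \bar r_-+\delta\ \text{ on } C_-. \tag{6}$$

Now let $(v,b)$ solve (2), and take $q=p$. Replacing each residual by its class average does not increase $F$. For SVM this is because an average is at least the minimum, and for DWD it is Jensen's inequality for $1/r$. If $\delta>0$, then adding $\delta$ to every residual strictly decreases $F$, so $(p,b')$ is feasible and better than $(v,b)$, a contradiction. Hence $\delta\le0$, that is, $v^\top u\ge p^\top u$. As $v$ and $p$ are unit vectors, this is (4). □

**Proof of Theorem 3.1.** Let $\tau=\operatorname{tr}\Sigma_d$ and let $\lambda$ be the largest eigenvalue of $\Sigma_d$. By hypothesis, $\lambda/\tau\to0$ and $t:=\|v_d\|/\sqrt\tau\to c/\sigma$.

*Step 1: A map that nearly preserves angles.* Let $Z$ be the $d\times(N+1)$ matrix with columns

$$z_0=\frac{v_d}{\|v_d\|},\qquad z_i=\frac{x_i-Ex_i}{\sqrt\tau},\quad i=1,\dots,N,$$

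and let $\eta$ be the Frobenius norm of $Z^\top Z-I$. For distinct $i,j\ge1$,

$$E(z_0^\top z_i)^2=\frac{z_0^\top\Sigma_dz_0}{\tau},\qquad E(z_i^\top z_j)^2=\frac{\operatorname{tr}(\Sigma_d^2)}{\tau^2},\qquad E(\|z_i\|^2-1)^2=\frac{2\operatorname{tr}(\Sigma_d^2)}{\tau^2}.$$

Each is at most $2\lambda/\tau$, because $\operatorname{tr}(\Sigma_d^2)\le\lambda\tau$. Therefore

$$E\eta^2\le 2(N+1)^2\lambda/\tau\to0. \tag{7}$$

Thus $\eta\to0$ in probability, and we may work on the event $\eta\le1/2$.

For unit vectors $a,a'\in\mathbb R^{N+1}$ we have $|(Za)^\top Za'-a^\top a'|\le\eta$. In particular $\|Za\|^2$ and $\|Za'\|^2$ lie in $[1-\eta,1+\eta]$, and so does $\|Za\|\,\|Za'\|$. Hence

$$|\cos(Za,Za')-\cos(a,a')|\le\frac{2\eta}{1-\eta}\le4\eta. \tag{8}$$

By scaling, (8) holds for all nonzero $a,a'$.

*Step 2: The two angles.* Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. We have $u=\sqrt\tau\,Za$, where

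$$a=\Big(t,\ \underbrace{\tfrac1m,\dots,\tfrac1m}_{m},\ \underbrace{-\tfrac1n,\dots,-\tfrac1n}_{n}\Big)^\top,\qquad \|a\|^2=t^2+\gamma.$$

Taking $a'=e_0$ in (8) gives

$$\Big|\cos(u,v_d)-\frac{t}{(t^2+\gamma)^{1/2}}\Big|\le4\eta. \tag{9}$$

Since $t\to c/\sigma\in[0,\infty]$ and $\arccos$ is continuous on $[-1,1]$, $\operatorname{Angle}(u,v_d)$ converges in probability to the limit stated in the theorem.

If $w_i=w_j$, then $x_i-x_j=\sqrt\tau\,Z(e_i-e_j)$ and $e_i-e_j\perp a$. So every vector of $L$, and in particular $Pu$, has the form $Za'$ with $a'\perp a$. Either $Pu=0$, or (8) gives

$$\frac{\|Pu\|}{\|u\|}=\cos(u,Pu)\le4\eta.$$

Finally, the triangle inequality for angles, Lemma 3.1, (3) and the bound $\arcsin s\le\pi s/2$ on $[0,1]$ give, for each of the four methods,

$$|\operatorname{Angle}(v,v_d)-\operatorname{Angle}(u,v_d)|\le\operatorname{Angle}(v,u)\le\arcsin\frac{\|Pu\|}{\|u\|}\le2\pi\eta. \tag{10}$$

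The right side tends to zero in probability. □

**Remark.** The diagonal form of $\Sigma_d$ was not used. For any positive definite $\Sigma_d$ and any $d\ge N$, (9) and (10) give, almost surely,

$$\Big|\cos(v,v_d)-\frac{\|v_d\|}{(\|v_d\|^2+\gamma\operatorname{tr}\Sigma_d)^{1/2}}\Big|\le(4+2\pi)\eta,$$

the case $\eta>1/2$ being trivial. By the bound in (7), the error is $O_P\big(N\sqrt{\lambda/\tau}\big)$ uniformly in $v_d$. Under the hypotheses of the theorem this is $O_P(d^{-1/2})$.

**Proof of Proposition 3.1.** Since both classes are nonempty, (5) is coercive and has a minimizer $(v,b)$. The loss $\log(1+e^{-r})$ is convex and has a strictly negative derivative.

First, $v\ne0$. Otherwise the residuals are constant on each class, and (6) with $q=\varepsilon p$ raises each of them by $\varepsilon\,p^\top u/2$. For small $\varepsilon>0$ this lowers the total loss by at least a positive constant times $\varepsilon$, while the penalty rises only by $\kappa\varepsilon^2$. This contradicts minimality.

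Now apply (6) with $q=\|v\|p$, which leaves the penalty unchanged. By Jensen's inequality and monotonicity, $\delta>0$ would strictly lower the total loss. Hence $v^\top u\ge\|v\|\,p^\top u$, which is (4), whatever the value of $\kappa$. The proof of Theorem 3.1 used no property of $v$ other than (4). □
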